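# OPTIMAL DESIGNS AND THE EXACT SUPREMUM NORM ERROR FOR REGRESSION FUNCTIONS OF HIGH SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

A function on $[-1,1]$ with the $r$th derivative bounded by $M$ is to be estimated in the supremum norm from $n$ observations with independent normal errors. The points of observation may be chosen sequentially. The minimax error is found up to a factor that tends to 1 as $r\to\infty$. This holds however $n$ and $M$ vary with $r$, provided $n$ is large compared with an explicit effective number of parameters. The optimal limit of nonsequential designs is unique and is given by theta functions. It moves from the arcsine law to the uniform law as the signal to noise ratio grows. Linear estimates that interpolate averaged observations attain the bound. The efficiency of every other limiting design is determined.

*AMS subject classifications.* Primary 62G08, 62K05; secondary 41A05, 62C20.

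*Key words and phrases.* Nonparametric regression, supremum norm, optimal design, exact constant, interpolation, theta functions.

## 1. Introduction.

Let $B^{(r)}(M)$ be the class of functions on $[-1,1]$ whose $r$th derivative is bounded by $M$. An experimenter may observe such a function $n$ times, at points of his or her choice, with independent normal $(0,\sigma^2)$ errors. We ask where the observations should be taken and how small the supremum norm of the error can be made.

The rate for fixed $r$ is due to Halász (1978) and Stone (1982). Fabian (1988) pointed out that a rate with an unspecified constant is of little help in planning an experiment, and stressed the effect of the design. He obtained explicit upper bounds by interpolating averaged observations at expanded Chebyshev points, on the whole interval or on equal pieces.

Exact answers are known at two extremes, and they recommend different designs. For a polynomial of given order, the design minimizing the largest variance was found by Guest (1958) and Hoel (1958). As the order grows it tends to the arcsine law, as do the designs of Kiefer and Wolfowitz (1959) and Fabian's polynomial designs. For fixed $r$ and $n\to\infty$, the exact constant was found by Korostelev (1993) for smoothness at most 1 and by Donoho (1994) in general. Its dependence on the design density, given by Gaïffas (2007), favors the uniform law. An exact constant is also known for periodic analytic functions [Golubev, Levit and Tsybakov (1996)].

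The second extreme requires the number $k$ of fitted parameters to be much larger than $r$. Since $k$ grows roughly as $n^{1/(2r+1)}$, this may take a very large sample. In Table 8 of Fabian (1988), where $r=4$, the best polynomial orders lie between 5 and 10. It is thus natural to study the range in which $k$ and $r$ are comparable.

Zhu (2023) found the order of the integrated squared error with constants free of $r$, for random designs and classes with bounded lower derivatives, but did not identify the constants. Without noise, the problem is governed by the Chebyshev splines of Tikhomirov (1969). Malykhin (2014) described these for $r\to\infty$ with $k-r$ fixed. For the related $L_2$ problem, see Böttcher and Widom (2007) and Bressan, Floater and Sande (2021). None of these results says where to observe when $k/r$ is between 1 and $\infty$.

We solve the problem for $r\to\infty$ in the whole range. Let $s$ be the increasing function on $[1,\infty)$ given by (2.2.1). Let $\kappa$ be the least real $k\ge r$ for which

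$$M\,[r\,s(k/r)]^{-r}\le \sigma\sqrt{2k\log k/n},$$

and set

$$\Psi=\sigma\sqrt{2\kappa\log\kappa/n}.\tag{1.1}$$

Suppose that $r\to\infty$ and $\kappa/n\to0$, with no other condition on $n$, $M$ and $\sigma$. We prove the following.

(a) At any fixed confidence level, the minimax error over all sequential designs and all estimates is $(1+o(1))\Psi$ (Theorem 5.4).

(b) Explicit nonsequential designs and linear interpolating estimates come arbitrarily close to this bound (Theorem 4.4).

(c) If $\kappa/r\to\nu\in[1,\infty]$, every asymptotically minimax sequence of nonsequential designs converges to the measure $\xi_\nu$ of Section 2.2. Here $\xi_1$ is the arcsine law, $\xi_\infty$ is the uniform law and the remaining $\xi_\nu$ are expressed by theta functions. The best efficiency of designs converging to another measure $\xi$ is the infimum of $\xi(J)/\xi_\nu(J)$ over intervals $J$ (Theorem 6.1).

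In particular, the arcsine law is optimal exactly when the limit of $r^{-1}(M\sqrt n/\sigma)^{1/r}$ is at most $2/e$. The uniform law has efficiency 0 whenever that limit is finite.

Section 2 defines the designs and a potential function associated with them.

Section 3 contains the main step. A bounded function with $r$th derivative at most $[r\,s(\nu)]^r$ is shown to behave near $x$ like an entire function of type $r\omega_\nu(x)$, with $\omega_\nu$ proportional to the density of $\xi_\nu$. A function that oscillates at this local frequency is also constructed. The use of a potential with an elliptic parametrization is familiar from orthogonal polynomials [see Deift (1999)]. The replacement of its mass by zeros is standard for entire functions [see Levin (1996)].

Section 4 describes the estimate. It keeps Fabian's plan of averaging and interpolating, but makes a change of variable first. Such changes of variable were used for other purposes by Kosloff and Tal-Ezer (1993) and Hale and Trefethen (2008).

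Section 5 proves the lower bound, using the successive choice of directions of Dvoretzky and Rogers (1950). Section 6 compares designs.

The results are asymptotic in $r$, and no rate is claimed for the $o(1)$ terms. They do not give the exact error for a fixed small $r$. The numbers $r$, $M$ and $\sigma$ are assumed known.

## 2. A family of designs.

**2.1. *Notation.*** The supremum norm and the $L_2$ norm on $[-1,1]$ are $\|\ \|$ and $\|\ \|_2$. We write $H^r$ for the functions with $f^{(r-1)}$ absolutely continuous and $\|f^{(r)}\|_2<\infty$. Those with $|f^{(r)}|\le M$ almost everywhere form $B^{(r)}(M)$. The polynomials of degree less than $k$ form $\mathscr P_k$.

The letters $C$ and $c$ denote positive constants that do not depend on $r$ and may change from line to line. Inequalities involving $r$ are asserted for large $r$. Theta functions $\theta_1,\dots,\theta_4$ have nome $q=e^{-\tau}$. Their notation and standard properties are taken from Whittaker and Watson (1927), Chapters 21 and 22.

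**2.2. *The designs.*** For $0\le q<1$ set

$$\psi=\sum_{j\ge0}q^{j(j+1)/2},\qquad \nu=1+4\sum_{j\ge1}\frac{q^j}{(1+q^j)^2},\qquad s=\frac2e\,\psi^2q^{-(\nu-1)/2},\tag{2.2.1}$$

with $s=2/e$ at $q=0$. Since $\nu$ increases continuously from 1 to $\infty$, we may use it as the parameter and write $s=s(\nu)$. Set

$$X(z)=\frac{\theta_4(0)\,\theta_1'(z)}{\theta_1'(0)\,\theta_4(z)},\qquad Z(z)=\frac{\theta_1'(0)\,\theta_4(z)}{\theta_4(0)\,\theta_1(z)}.\tag{2.2.2}$$

The factor $q^{1/4}$ in $\theta_1$ cancels, and for $q=0$ we have $X=\cos z$ and $Z=1/\sin z$. Lemma 2.5 shows that

$$\omega_\nu(X(z))=Z(z),\qquad 0<z<\pi,\tag{2.2.3}$$

defines an even function $\omega_\nu$ on $(-1,1)$. Let $\xi_\nu$ be the measure with density $\omega_\nu/(\pi\nu)$. Thus $\xi_1$ is the arcsine law. Let $\xi_\infty$ be the uniform law on $[-1,1]$.

**2.3 LEMMA.** *The function $s$ is continuous and strictly increasing, and*

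$$\tfrac\pi2(\nu-1)\le s(\nu)\le\tfrac\pi2\big(\nu-\tfrac12\big).\tag{2.3.1}$$

PROOF. Continuity is clear from (2.2.1). The identity of Gauss, $\psi=\prod_{j\ge1}(1-q^{2j})/(1-q^{2j-1})$, gives $\nu=1+4q\psi'/\psi$. Since $\log\psi(e^{-\tau})$ is convex in $\tau$,

$$s(\nu)=\frac2e\inf_{\tau>0}\psi(e^{-\tau})^2e^{\tau(\nu-1)/2}.\tag{2.3.2}$$

The infimum is attained if $\nu>1$, so $s$ is strictly increasing. By Poisson summation,

$$\psi=e^{\tau/8}\sqrt{\pi/(2\tau)}\sum_{j=-\infty}^{\infty}(-1)^je^{-2\pi^2j^2/\tau},$$

and the sum lies between $1-2e^{-2\pi^2/\tau}\ge1-\tau/26$ and 1. Hence $\pi/(2\tau)\le\psi^2\le e^{\tau/4}\pi/(2\tau)$; for $\tau\ge\pi/2$ the first inequality follows from $\psi\ge1$. Substitution in (2.3.2) gives (2.3.1). □

**2.4. *A conformal map.*** Fix $0<q<1$ and set $a=\theta_2(0)^2$, $b=\theta_3(0)^2$. Then $Z(z)=b/\operatorname{sn}(bz)$, with modulus $a/b$. Consequently $Z$ maps the strip $0<\operatorname{Im}z<\tau/2$, taken modulo $2\pi$, conformally onto

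$$\Omega=\mathbb C\setminus\big((-\infty,-b]\cup[-a,a]\cup[b,\infty)\big).$$

The real axis goes to the two outer slits and the upper edge of the strip goes to $[-a,a]$. The rectangle $|\operatorname{Re}z|<\pi/2$, $|\operatorname{Im}z|<\tau/2$ is mapped conformally onto the complement of $[-b,b]$ in the sphere. Its upper half goes to the lower half-plane.

The function $A=iZX=i\theta_1'/\theta_1$ is imaginary on the real axis. For real $y$,

$$A\Big(y+\frac{i\tau}2\Big)=1+i\,\frac{\theta_4'(y)}{\theta_4(y)},\qquad A\Big(\frac\pi2+iy\Big)=\frac{d}{dy}\log\theta_2(iy).\tag{2.4.1}$$

The product formula shows that $\theta_4'>0$ on $(0,\pi/2)$. Also, $\theta_2(iy)$ is a sum of exponentials with positive coefficients. Hence the second expression in (2.4.1) increases strictly from 0 to 1 on $[0,\tau/2]$.

The function $-ZX'$ is even, has period $\pi$ and is analytic for $|\operatorname{Im}z|<\tau/2$, because $X'$ vanishes at the poles of $Z$. Set

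$$\Phi(z)=-\int_0^zZX',\qquad W=ZX+\Phi,\qquad\text{so that}\quad W'=XZ'.\tag{2.4.2}$$

**2.5 LEMMA.** (i) *For $q>0$, regard $X$ on the rectangle as a function $\chi$ of $\zeta=Z(z)$. Then*

$$\chi(\zeta)=1-\sum_{j\ge1}c_j\zeta^{-2j}\quad\text{for }|\zeta|>b,\qquad c_j>0.\tag{2.5.1}$$

*On $[b,\infty)$, $\chi$ increases from 0 to 1, and its inverse is $\omega_\nu$.*

(ii) *We have $\Phi(z+\pi)=\Phi(z)+\pi\nu$. The measure $\xi_\nu$ is the image of $\xi_1$ under a map $Q_\nu$ of $[-1,1]$ onto itself with $Q_\nu'>0$. The function $Q_\nu(y)$ is analytic in $(q,y)\in[0,1)\times[-1,1]$. In particular, $\omega_\nu(x)\sqrt{1-x^2}$ extends to a positive continuous function of $(\nu,x)\in[1,\infty)\times[-1,1]$.*

PROOF. The function $\zeta\chi(\zeta)-\zeta=\theta_1'/\theta_1-Z$ is odd, bounded and analytic off $[-b,b]$. It is real on the real axis outside $[-b,b]$ and vanishes at infinity. By (2.4.1), its imaginary part $w(t)$ on the upper side of $(-b,b)$ is even and lies in $(0,1]$. Hence

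$$\zeta\chi(\zeta)-\zeta=\frac1\pi\int_{-b}^b\frac{w(t)}{t-\zeta}\,dt.$$

This gives (2.5.1). Since $Z(\pi/2)=b$ and $X(\pi/2)=0$, (i) follows.

By (i), $X'<0$ on $(0,\pi/2)$ and $X''(0)=-2c_1<0$. Further, $X'(\pi/2)$ is a positive multiple of $\theta_2''(0)<0$, and $X(\pi-z)=-X(z)$. Thus $X$ decreases from 1 to $-1$ on $[0,\pi]$, and $\Phi'>0$ on the real axis.

With $p=e^{2iz}$ and $q<|p|<1$, the series for the logarithmic derivatives of $\theta_1$ and $\theta_4$ give

$$A=1+2\sum_{j\ne0}\frac{p^j}{1-q^{2j}},\qquad -i\frac{Z'}Z=1+2\sum_{j\ne0}\frac{p^j}{1+q^j}.\tag{2.5.2}$$

The product of these functions is $W'$. As $ZX$ is periodic, the mean of $\Phi'$ over a period equals the constant term of the product, which is

$$1+4\sum_{j\ne0}\frac1{(1-q^{2j})(1+q^{-j})}=\nu.$$

Therefore $\phi=\Phi/\nu$ is an odd analytic change of variable with $\phi(z+\pi)=\phi(z)+\pi$, and

$$\xi_\nu([X(z),1])=\phi(z)/\pi,\qquad 0\le z\le\pi.\tag{2.5.3}$$

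As a function of $\phi$, $X$ is even, analytic and of period $2\pi$. So $X=Q_\nu(\cos\phi)$ with $Q_\nu$ analytic. The properties of $X'$ and $X''$ give $Q_\nu'>0$ on $[-1,1]$. All these functions depend analytically on $q$, including at $q=0$, where $Q_1$ is the identity. The last assertion follows from

$$\omega_\nu(Q_\nu(y))\,Q_\nu'(y)=\nu/\sqrt{1-y^2}.\qquad\square\tag{2.5.4}$$

**2.6 LEMMA.** *Let $q>0$. Then $v=\operatorname{Re}(iW)$ is an even harmonic function of $\zeta=Z(z)\in\Omega$, and $u=v-\log|\zeta/s|$ extends to a Lipschitz function on $\mathbb C$. We have $a<s<b$ and*

$$u=0\text{ on }[-a,a],\qquad v=0\text{ on the outer slits},\qquad u\le0\text{ and }v\le0\text{ on }\mathbb R.\tag{2.6.1}$$

*For $|\zeta|\ge b$,*

$$v(\zeta)\ge\chi(|\zeta|)\,|\operatorname{Im}\zeta|,\qquad \big|v(\zeta)-|\operatorname{Im}\zeta|\big|\le b.\tag{2.6.2}$$

*Finally, for a bounded function $\lambda\ge0$,*

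$$u(\zeta)=\int_0^\infty\log|1-\zeta^2/t^2|\,\lambda(t)\,dt.\tag{2.6.3}$$

PROOF. Since $W(z+\pi)=W(z)+\pi\nu$ and $Z(z+\pi)=-Z(z)$, the function $v$ is single valued and even on $\Omega$. It vanishes on the outer slits because $W$ is real on the real axis. By (2.4.2),

$$2\,\partial v/\partial\zeta=A/Z,\qquad 2\,\partial u/\partial\zeta=(A-1)/Z.\tag{2.6.4}$$

The second function is bounded: $A-1$ vanishes at the simple zeros of $Z$ by (2.4.1), and $A/Z=iX$ is bounded near the poles.

On the upper edge of the strip, $(A-1)Z'/Z$ is regular and imaginary, so $u$ is constant there. To find the constant, take means over a period of the line $\operatorname{Im}z=y$. The mean of $A$ is 1 by (2.5.2), and $\Phi-\nu z$ is odd and periodic. Hence the mean of $v$ is $1-\nu y$. The formula

$$Z=\frac{\psi^2}{\sin z}\prod_{j\ge1}\frac{(1-q^{2j-1}p)(1-q^{2j-1}/p)}{(1-q^{2j}p)(1-q^{2j}/p)}$$

shows that the mean of $\log|Z|$ is $\log(2\psi^2)-y$. Letting $y\to\tau/2$ and using (2.2.1), we find that the constant is 0. Thus $u$ is continuous across all slits and is Lipschitz.

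On $(a,b)$ we have $0<A<1$. By (2.6.4), $v$ increases and $u$ decreases strictly there. This gives $a<s<b$ and the rest of (2.6.1).

In the lower half-plane $dW/d\zeta=\chi$. For $\zeta=Re^{-i\alpha}$ with $R>b$ and $0\le\alpha\le\pi$, we therefore have

$$v=R\sin\alpha-\sum_{j\ge1}c_jR^{1-2j}\,\frac{\sin(2j-1)\alpha}{2j-1}.$$

Now $|\sin(2j-1)\alpha|\le(2j-1)\sin\alpha$ and $\sum c_jR^{1-2j}\le b$. Evenness and continuity give (2.6.2).

By (2.6.4), the derivative of $u$ in the direction away from the lower side of a slit is $\operatorname{Im}[(A-1)/Z]$. This equals $X$ on the outer slits and $\theta_4'(y)/[\theta_4(y)\,a\operatorname{sn}(by)]$, with $|y|\le\pi/2$, on the inner slit. It is bounded, even and nonnegative. So $u$ is subharmonic, and its Riesz measure has a bounded even density $\lambda$ on $\mathbb R$. The difference of the two sides of (2.6.3) is harmonic on $\mathbb C$, even and $O(|\zeta|)$. It vanishes at 0, hence everywhere. □

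## 3. Interpolation of functions with a bounded high derivative.

In Lemmas 3.1, 3.2 and 3.5, the number $\nu>1$ is fixed, $s=s(\nu)$ and $\omega=\omega_\nu$.

**3.1 LEMMA.** *For each large $r$ there is an entire function $E$ with the following properties. It has a zero of order $r$ at 0. Its other zeros are real, simple, symmetric about 0 and at least $c/r$ apart. For all $\zeta$,*

$$|E(\zeta)|\le r^C(1+|\zeta|)^{-1}e^{rv(\zeta)}.\tag{3.1.1}$$

*For fixed $R$ and $c'>0$, and with $C$ depending on them,*

$$|E(\zeta)|\ge r^{-C}e^{rv(\zeta)}\tag{3.1.2}$$

*if $|\zeta|\le R$ and the distance of $\zeta$ from the zeros is at least $c'/r$.*

PROOF. Set $N(t)=r\int_0^t\lambda$, and let $t_j$ be the least solution of $N(t)=j$, for $j\ge0$. Then $t_{j+1}-t_j\ge c/r$. Let $P(\zeta)=\prod_{j\ge1}(1-\zeta^2/t_j^2)$. The fractional part of $N(t)$ is at most $\min(1,Crt)$. Integration by parts in (2.6.3) gives, for $|\operatorname{Im}\zeta|\ge1/r$,

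$$\big|\log|P(\zeta)|-ru(\zeta)\big|\le\int_0^\infty\min(1,Crt)\Big|\frac1{t-\zeta}+\frac1{t+\zeta}-\frac2t\Big|\,dt\le C_0\log(2+r|\zeta|).$$

For the last step, treat the three fractions separately on $[0,2|\zeta|]$; the remaining integral is bounded.

Fix an integer $j_0\ge(C_0+1)/2$, and let $P_1$ be $P$ without its first $j_0$ factors. For $|\operatorname{Im}\zeta|\ge1/r$, the modulus of each omitted factor lies between $cr^{-2}(1+|\zeta|)^2$ and $Cr^2(1+|\zeta|)^2$. Hence on this set $|P_1|\le r^C(1+|\zeta|)^{-1}e^{ru}$, and $|P_1|\ge r^{-C}e^{ru}$ if $\zeta$ is also bounded.

For $\zeta=t+iy$ with $|y|<1/r$,

$$1\le\Big|\frac{P_1(t+i/r)}{P_1(\zeta)}\Big|^2\le\prod_{j>j_0}\prod_\pm\Big(1+\frac1{r^2|\zeta\pm t_j|^2}\Big).$$

The product is bounded if $\zeta$ is at least $c'/r$ from the zeros. Since $u$ is Lipschitz, $E=(\zeta/s)^rP_1$ has the stated properties. □

**3.2 LEMMA.** *Fix $\delta>0$ and $0<x_0<1$. For large $r$, every $h\in H^r$ has an entire approximant $\tilde h$ such that*

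$$\|h-\tilde h\|\le e^{\delta r}(rs)^{-r}\|h^{(r)}\|_2\tag{3.2.1}$$

*and, for all real $|x|\le x_0$ and complex $|w|\le2$,*

$$|\tilde h(w)|\le\|h\|\exp\{\delta r+r\omega(x)|w-x|\}.\tag{3.2.2}$$

PROOF. Let $H(\zeta,w)$ be $E(\zeta)$ times the sum of the principal parts of $e^{ir\zeta w}/E(\zeta)$ at its poles in $[-b,b]$. It is a finite linear combination, with coefficients entire in $w$, of entire functions of $\zeta$. By (3.1.1), (2.6.1) and (2.6.2), these functions have exponential type at most $r$ and are square integrable on $\mathbb R$. The Paley–Wiener theorem gives

$$H(t,w)=\int_{-1}^1K(y,w)e^{irty}\,dy.$$

Set $\tilde h(w)=\int_{-1}^1K(y,w)h(y)\,dy$.

Let $R\ge b$ range over a bounded set, and let $|x|\le\chi(R)$ and $|w|\le2$. Given a real $t$, choose $\varrho\in[R,R+1/r]$ at distance at least $c'/r$ from $|t|$ and from the zeros of $E$. By the residue theorem,

$$H(t,w)=\mathbf 1_{\{|t|<\varrho\}}e^{irtw}+\frac{E(t)}{2\pi i}\oint_{|\eta|=\varrho}\frac{e^{ir\eta w}\,d\eta}{E(\eta)(t-\eta)}-\sum_{t'}\frac{E(t)\,e^{irt'w}}{E'(t')(t-t')},\tag{3.2.3}$$

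where $t'$ runs over the $O(r)$ zeros with $b<|t'|<\varrho$.

On the circle, (2.6.2) gives

$$-\operatorname{Im}(\eta w)\le|x|\,|\operatorname{Im}\eta|+\varrho|w-x|\le v(\eta)+\varrho|w-x|.$$

Thus $|e^{ir\eta w}/E(\eta)|\le r^Ce^{rR|w-x|}$ by (3.1.2). The exponentials in the other two terms of (3.2.3) are at most $Ce^{rR|w-x|}$ in modulus.

Within $1/r$ of a zero $t'$ we have $|v|\le C/r$. Integrating $1/E$ over a circle of radius $c'/r$ about $t'$ gives $|1/E'(t')|\le r^C$. Relation (3.1.1) and the maximum principle give $|E(t)/(t-t')|\le r^C/(1+|t|)$. Altogether,

$$|H(t,w)|\le r^C(1+|t|)^{-1}e^{rR|w-x|}.\tag{3.2.4}$$

Taking $R=\omega(x)$ and applying the Plancherel theorem proves (3.2.2).

For (3.2.1), fix $R$ so large that $R(1-\chi(R))\le\delta/2$, which is possible by (2.5.1). Let $w\in[-1,1]$, and let $x$ be the nearest point of $[-\chi(R),\chi(R)]$. Then $R|w-x|\le\delta/2$. Set $D(t)=e^{irtw}-H(t,w)$.

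By (3.2.4), $|D|\le r^Ce^{\delta r/2}$ on $\mathbb R$. For $|t|\le s<b$, (3.2.3) gives $|D(t)|\le r^Ce^{\delta r/2}|E(t)|$. Also $|E(t)|\le r^C|t/s|^r$, since $u\le0$ on $\mathbb R$. Hence

$$|D(t)|\le r^Ce^{\delta r/2}\min(1,|t/s|^r).\tag{3.2.5}$$

The functional $h\mapsto h(w)-\tilde h(w)$ takes the value $D(t)$ at $h(y)=e^{irty}$. As $D(t)=O(t^r)$, it vanishes on $\mathscr P_r$. By Taylor's formula it equals $\int_{-1}^1 h^{(r)}L$ for a kernel $L$, and

$$\int_{-1}^1L(y)e^{irty}\,dy=D(t)/(irt)^r.$$

The Plancherel theorem and (3.2.5) give $\|L\|_2\le r^Ce^{\delta r/2}(rs)^{-r}$. This proves (3.2.1). □

**3.3. *The nodes.*** Let $c_{k1},\dots,c_{kk}$ be $\pm1$ together with the zeros of the derivative of the Legendre polynomial of degree $k-1$. These are the points of Guest and Hoel. By a theorem of Fejér (1932), their Lagrange polynomials satisfy

$$\sum_{i=1}^kl_{ki}^2\le1\quad\text{on }[-1,1].\tag{3.3.1}$$

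For $\mu\ge1$ set

$$x_i=Q_\mu(c_{ki}),\qquad \mathscr Ih=\sum_{i=1}^kh(x_i)\,l_{ki}\circ Q_\mu^{-1}.\tag{3.3.2}$$

Then $\mathscr Ih$ agrees with $h$ at the nodes $x_i$, and $\|\mathscr Ih\|\le\sqrt k\max_i|h(x_i)|$.

**3.4 THEOREM.** *Suppose $r\to\infty$, $\mu\to\nu$ and $k/r\to K$, where $1\le\nu<K<\infty$. Then there is a $c>0$ such that eventually, for all $h\in H^r$,*

$$\|h-\mathscr Ih\|\le e^{-cr}\Big(\max_i|h(x_i)|+[r\,s(\mu)]^{-r}\|h^{(r)}\|_2\Big).\tag{3.4.1}$$

PROOF. Write $Q=Q_\mu$ and choose $\nu<K_1<K_2<K$. By Lemma 2.5(ii) and (2.5.4), there is a $\nu'>\nu$ such that eventually

$$\omega_{\nu'}(Q(y))\,Q'(y)\le K_1/\sqrt{1-y^2},\qquad|y|<1.$$

Fix a small $d>0$, and consider the ellipse of points $\eta=\cos(\alpha+id)$ with $\alpha$ real. For $y=\cos\alpha/\cosh d$, a direct calculation gives

$$|\eta-y|=\sqrt{1-y^2}\,\sinh d.$$

The maps $Q$ are eventually analytic and uniformly bounded on a fixed neighborhood of $[-1,1]$, with $Q'$ bounded below on $[-1,1]$. So, if $d$ is small enough,

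$$\omega_{\nu'}(Q(y))\,|Q(\eta)-Q(y)|\le K_1(1+Cd)\sinh d\le K_2d.$$

The points $Q(y)$ stay in a compact part of $(-1,1)$. Apply Lemma 3.2 with $\nu'$. It gives $|\tilde h\circ Q|\le\|h\|e^{r(\delta+K_2d)}$ on the ellipse. By Bernstein's theorem [Timan (1963), Section 5.4.1], the distance of $\tilde h\circ Q$ from $\mathscr P_k$ is at most $Ce^{-kd}$ times this bound. Since $\mathscr I$ reproduces $P\circ Q^{-1}$ for $P\in\mathscr P_k$,

$$\|h-\mathscr Ih\|\le(1+\sqrt k)\Big(Ce^{r(\delta+K_2d)-kd}\|h\|+e^{\delta r}[r\,s(\nu')]^{-r}\|h^{(r)}\|_2\Big).$$

We have $K_2<K$ and $s(\mu)\to s(\nu)<s(\nu')$. For small $\delta$, the right-hand side is therefore at most

$$e^{-2cr}\big(\|h\|+[r\,s(\mu)]^{-r}\|h^{(r)}\|_2\big).$$

Now use $\|h\|\le\|h-\mathscr Ih\|+\sqrt k\max_i|h(x_i)|$. □

The next lemma shows that the local frequency $r\omega(x)$ does occur.

**3.5 LEMMA.** *For each large $r$ there is a smooth real function $g$ on $[-1,1]$ with*

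$$\|g\|\le C,\qquad\|g^{(r+1)}\|+\|g^{(r+2)}\|\le r^C(rs)^r\tag{3.5.1}$$

*and with the following property. In any fixed compact interval $J\subset(-1,0)\cup(0,1)$, it has at least $r\nu\xi_\nu(J)-C$ zeros, and $|g'|\ge cr$ at each of them. Here the constants may depend on $J$.*

PROOF. Choose $\gamma\in[0,2)$ so that $r\nu-\gamma$ is an even integer. Then

$$G=e^{-i(rW(z)-\gamma z)}\sin^4z$$

has period $\pi$. It is thus an even analytic function of $\zeta\in\Omega$, and $|G|\le C(1+|\zeta|)^{-4}e^{-rv}$. Set

$$g(x)=-\frac{\sqrt r}4\oint e^{ir\zeta x}G\,d\zeta,$$

where the contour goes once counterclockwise around $[-a,a]$ in $\Omega$.

Near $[-a,a]$ we have $|\zeta^rG|\le Cs^re^{-ru}$. Differentiating $r+1$ or $r+2$ times and shrinking the contour to $[-a,a]$, where $u=0$, gives the second part of (3.5.1).

Next expand the contour onto the outer slits. The large arcs contribute nothing in the limit, by (2.6.2). For $t>b$ let $z\in(0,\pi/2)$ solve $Z(z)=t$. The values of $G$ above and below $t$ are $e^{\pm i(rW-\gamma z)}\sin^4z$. Since $G$ is even,

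$$g(x)=\sqrt r\int_b^\infty\sin(rtx)\,\sin(rW-\gamma z)\,\sin^4z\;dt.\tag{3.5.2}$$

So $g$ is real and odd. The phases in (3.5.2) are $r(W\pm tx)$. Their first derivatives in $t$ are $r(\chi\pm x)$, and their second derivatives are $r\chi'\ge2c_1rt^{-3}$.

We use the van der Corput lemmas and the stationary phase formula [Stein (1993), Chapter VIII, Section 1]. On $[T,2T]$ the amplitude $e^{i\gamma z}\sin^4z$ has supremum and variation $O(T^{-4})$. By the second derivative test, this interval contributes $O(T^{-5/2})$ to $g$. Summing over $T=2^jb$ gives $\|g\|\le C$.

For $x\in J\subset(0,1)$, the only stationary point is $t=\omega(x)$, for the phase $r(W-tx)$. There $W-tx=\Phi=\pi\nu\xi_\nu([x,1])$ by (2.5.3). Apply stationary phase near this point and the first derivative test elsewhere, both to (3.5.2) and to its derivative. Uniformly on $J$,

$$g(x)=B(x)\cos\Theta(x)+O(r^{-1/2}),\qquad \frac{g'(x)}{r\omega(x)}=B(x)\sin\Theta(x)+O(r^{-1/2}).$$

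Here $B$ is positive, continuous and independent of $r$. The function $\Theta(x)=\pi r\nu\xi_\nu([x,1])+O(1)$ is continuous. The assertions about the zeros follow, and oddness covers $J\subset(-1,0)$. □

## 4. Estimation by interpolation.

**4.1 ASSUMPTION.** The observations are $y_j=f(t_j)+\sigma\varepsilon_j$, $j=1,\dots,n$, with $f\in B^{(r)}(M)$ and $\varepsilon_j$ independent standard normal. A procedure chooses each $t_j\in[-1,1]$, possibly at random and using the earlier observations, and then gives an estimate $Y$. We consider a sequence of values of $(r,n,M,\sigma)$, with $M\ge0$ and $\sigma>0$, along which

$$r\to\infty,\qquad\kappa/n\to0.\tag{4.1.1}$$

The numbers $\kappa$ and $\Psi$ are as in (1.1). All limits are taken along this sequence.

**4.2 REMARK.** By the definition of $\kappa$,

$$M\le\Psi\,[r\,s(\kappa/r)]^r,\quad\text{with equality if }\kappa>r.\tag{4.2.1}$$

If $r^{-1}(M\sqrt n/\sigma)^{1/r}\to\ell\in[0,\infty]$, it follows that $\kappa/r\to\nu$, where

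$$s(\nu)=\max(\ell,2/e)\tag{4.2.2}$$

and $s(\infty)=\infty$. The second condition in (4.1.1) holds whenever $\Psi\le\sigma$, since then $\kappa/n\le1/(2\log r)$.

**4.3. *The estimate.*** Fix $0<\epsilon<1$ and set

$$m=\lceil\epsilon\kappa/r\rceil,\qquad \mu=\begin{cases}\kappa/r,&m=1,\\ \kappa/(mr)+1,&m>1,\end{cases}\qquad k=\lceil(1+\epsilon)\mu r\rceil.$$

Divide $[-1,1]$ into $m$ equal pieces, and identify each with $[-1,1]$ by a linear change of variable. There is only one piece unless $\kappa>r/\epsilon$.

On each piece use the nodes $x_i$ of (3.3.2). Take $\lfloor n/(mk)\rfloor$ observations at each node, and let $\bar y_i$ be their average. Adjacent pieces share the observations at their common endpoint. The remaining $o(n)$ observations are not used.

On each piece let $S$ be the smoothing spline that minimizes

$$\sum_{i=1}^k(\bar y_i-S(x_i))^2+[r\,s(\mu)]^{-2r}\|S^{(r)}\|_2^2\tag{4.3.1}$$

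over $H^r$, and set

$$Y=S+\mathscr I(\bar y-S).\tag{4.3.2}$$

The estimate $Y$ is linear in the observations, is continuous and passes through all the averages.

**4.4 THEOREM.** *Under Assumption 4.1, the estimate (4.3.2) satisfies*

$$\inf_{f\in B^{(r)}(M)}P_f\{\|Y-f\|\le(1+2\epsilon)\Psi\}\to1.\tag{4.4.1}$$

PROOF. We have $1\le\mu\le1+1/\epsilon$, so it is enough to consider subsequences along which $\mu$ converges. Theorem 3.4 then applies.

By (2.3.1), $m\,s(\mu)\ge s(\kappa/r)$. So on each rescaled piece (4.2.1) gives

$$|f^{(r)}|\le Mm^{-r}\le\Psi\,[r\,s(\mu)]^r.$$

Set $\bar\varepsilon_i=\bar y_i-f(x_i)$ and $h=S-f$. The value of (4.3.1) at $S$ is at most its value at $f$, which is at most $\sum\bar\varepsilon_i^2+2\Psi^2$. Hence

$$\max_i|h(x_i)|+[r\,s(\mu)]^{-r}\|h^{(r)}\|_2\le C\big(\sqrt k\,\|\mathscr I\bar\varepsilon\|+\Psi\big).$$

Also $Y-f=\mathscr I\bar\varepsilon+(h-\mathscr Ih)$. Let $T$ be the maximum of $\|\mathscr I\bar\varepsilon\|$ over the pieces. Since $k=O(r)$, Theorem 3.4 gives

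$$\|Y-f\|\le T+e^{-cr}(T+\Psi).\tag{4.4.2}$$

The distribution of $T$ does not depend on $f$. On each piece, $\mathscr I\bar\varepsilon(Q_\mu(\cos\phi))$ is a cosine polynomial of degree less than $k$. By (3.3.1), its values are centered normal with variance at most $(1+o(1))\sigma^2mk/n$.

Take $k\lceil\log k\rceil+1$ equidistant values of $\phi$ in $[0,\pi]$. By Bernstein's inequality, the supremum of the cosine polynomial is at most $1+o(1)$ times its maximum modulus at these points. The logarithm of the total number of points in all pieces is $(1+o(1))\log(mk)$. The normal tail bound now shows that, with probability tending to 1,

$$T\le(1+o(1))\,\sigma\sqrt{2mk\log(mk)/n}.\tag{4.4.3}$$

If $m>1$, then $mr\le2\epsilon\kappa$. So in both cases $mk\le(1+\epsilon)(1+2\epsilon)(1+o(1))\kappa$, and (4.4.1) follows. □

## 5. Lower bounds and the minimax error.

For a vector function $l=(l_1,\dots,l_N)$, we write $|l(x)|$ for its Euclidean length.

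**5.1 LEMMA.** *Let $l_1,\dots,l_N$ be continuous on $[-1,1]$, with $l_i(z_j)=\delta_{ij}$ at some points $z_j$, and let $|l|^2\le\delta$ outside a set $J$. Let $f=\sum\vartheta_il_i$, with $\vartheta_i$ independent normal $(0,\gamma^2)$. Suppose a procedure never takes more than $n_J$ observations in $J$. Let $p$ be a positive integer for which*

$$w^2=\frac{N-p-n\gamma^2\delta/\sigma^2}{N/\gamma^2+n_J/\sigma^2}>0.$$

*Then, for $t>0$,*

$$P\{\|Y-f\|\le t\}\le P\{|\varepsilon_1|\le t/w\}^p.\tag{5.1.1}$$

PROOF. Condition on the observations and on any randomization, so that $Y$ is fixed. The rule for choosing the $t_j$ cancels from the posterior distribution. Hence $\vartheta$ is normal with covariance $\Sigma$, where

$$\Sigma^{-1}=\gamma^{-2}\sum_{j=1}^Nl(z_j)l(z_j)^{\mathsf T}+\sigma^{-2}\sum_{j=1}^nl(t_j)l(t_j)^{\mathsf T}.$$

Choose points $u_1,\dots,u_p$ successively. Let $\Sigma_i$ be the covariance of $\vartheta$ given also $f(u_1),\dots,f(u_i)$. Let $u_{i+1}$ maximize the conditional variance $l(x)^{\mathsf T}\Sigma_il(x)$, and call the maximum $w_i^2$.

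The matrix $\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}$ is an orthogonal projection of rank at least $N-i$, and $\Sigma_i\le\gamma^2I$. Therefore

$$N-i\le\operatorname{tr}(\Sigma^{-1}\Sigma_i)\le(N/\gamma^2+n_J/\sigma^2)\,w_i^2+n\gamma^2\delta/\sigma^2.$$

Thus $w_i\ge w$ for $i<p$. Given the preceding values, $f(u_{i+1})$ falls within $t$ of $Y(u_{i+1})$ with probability at most $P\{|\varepsilon_1|\le t/w\}$. □

**5.2 LEMMA.** *Suppose $r\to\infty$ and $\kappa/r\to\nu\in[1,\infty]$. Let $J\subset[-1,1]$ be a closed interval and $0<\alpha<\xi_\nu(J)$. Then there is an $\eta\in(0,1)$ with the following property. Eventually there are $N=\lceil\alpha\kappa\rceil$ points $z_i$ and smooth functions $l_i$ with $l_i(z_j)=\delta_{ij}$ and*

$$|l|^2\le C/r\ \text{ on }[-1,1]\setminus J,\qquad|l^{(j)}|\le\Lambda^j\ \text{ on }[-1,1]\text{ for }j=r,r+1,\tag{5.2.1}$$

*where $\Lambda=(1-\eta)\,r\,s(\kappa/r)$. If $\nu=1$, the $l_i$ are in $\mathscr P_r$.*

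PROOF. Choose a union $J'$ of at most two compact intervals, lying in the interior of $J$ and avoiding 0, with $\xi_\nu(J')>\alpha$. In each of three cases we find a function $g$ with $\|g\|\le C$ that has $N$ zeros $z_i\in J'$ with $|g'(z_i)|\ge c\kappa$. We then set

$$l_i(x)=\frac{g(x)}{g'(z_i)(x-z_i)}=\frac1{g'(z_i)}\int_0^1g'(z_i+t(x-z_i))\,dt.\tag{5.2.2}$$

Outside $J$ we have $|l|^2\le CN/\kappa^2\le C/r$, so only the derivatives remain to be checked.

If $\nu=1$, take $g(x)=\cos(r\arccos x)$. Then $l_i\in\mathscr P_r$.

If $\nu=\infty$, take $g(x)=\sin\Lambda x$. By (2.3.1), $\Lambda/\kappa\to(1-\eta)\pi/2$, so there are enough zeros when $\eta$ is small. Here

$$l_i(x)=\frac1{2\Lambda}\int_{-\Lambda}^{\Lambda}e^{it(x-z_i)}\,dt.$$

Thus the numbers $l_i^{(j)}(x)$ are distinct Fourier coefficients of $(it)^je^{itx}$ on $[-\Lambda,\Lambda]$. Bessel's inequality gives (5.2.1).

If $1<\nu<\infty$, choose $1<\nu'<\nu$ with $\nu'\xi_{\nu'}(J')>\alpha\nu$, and then $\eta$ with $s(\nu')<(1-\eta)s(\nu)$. Take $g$ from Lemma 3.5 for $\nu'$. By (5.2.2) and (3.5.1), $|l^{(j)}|\le r^C[r\,s(\nu')]^r\le\Lambda^j$ for $j=r,r+1$. □

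**5.3 LEMMA.** *Suppose Assumption 4.1 holds and $\kappa/r\to\nu\in[1,\infty]$. Let $J\subset[-1,1]$ be a closed interval and $\rho>0$. Consider procedures that take at most $\rho n$ observations in $J$. If $d>0$ and $d^2<\xi_\nu(J)/\rho$, then*

$$\inf_{f\in B^{(r)}(M)}P_f\{\|Y-f\|\le d\,\Psi\}\to0.\tag{5.3.1}$$

PROOF. Choose $\alpha$ with $\rho d^2<\alpha<\xi_\nu(J)$, and take the $l_i$ from Lemma 5.2. Let $f$ be as in Lemma 5.1, with $\gamma^2=\sqrt r\,\sigma^2\kappa/n$.

We first show that $f\in B^{(r)}(M)$ with probability tending to 1. If $\nu=1$, then $f^{(r)}=0$. Otherwise equality holds eventually in (4.2.1). Take a grid of $O(\kappa^2)$ points with spacing at most $\kappa^{-2}$. By (5.2.1), with probability tending to 1 we have $|f^{(r)}|\le3\gamma\Lambda^r\sqrt{\log\kappa}$ on the grid and

$$\|f^{(r+1)}\|\le|\vartheta|\Lambda^{r+1}\le C\gamma\kappa^{3/2}\Lambda^r.$$

Here we used $\Lambda\le\pi\kappa/2$. On this event,

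$$\|f^{(r)}\|\le4\gamma\Lambda^r\sqrt{\log\kappa}\le3r^{1/4}(1-\eta)^rM\le M.$$

Now apply Lemma 5.1 with $n_J=\rho n$, $\delta=C/r$ and $p=\lceil\kappa/\log\kappa\rceil$. We have $n\gamma^2\delta/\sigma^2=o(\kappa)$ and $N/\gamma^2=o(n/\sigma^2)$. Hence

$$w^2=(1+o(1))\,\alpha\sigma^2\kappa/(\rho n).$$

So $(d\Psi/w)^2\le2(1-c)\log\kappa$ eventually, and $p\,P\{|\varepsilon_1|>d\Psi/w\}\to\infty$. The right-hand side of (5.1.1), with $t=d\Psi$, therefore tends to 0. Conditioning on $f\in B^{(r)}(M)$ gives (5.3.1). □

Fix $0<\beta<1$. Let $\mathscr E$ be the infimum of the numbers $t$ for which some procedure satisfies $P_f\{\|Y-f\|\le t\}\ge\beta$ for all $f\in B^{(r)}(M)$. This is the minimax value of the $\beta$ quantile of the error.

**5.4 THEOREM.** *Under Assumption 4.1, for every fixed $\beta\in(0,1)$,*

$$\mathscr E=(1+o(1))\,\sigma\sqrt{2\kappa\log\kappa/n}.\tag{5.4.1}$$

*In particular, for every $\epsilon>0$ there is an $r_0$, depending only on $\epsilon$ and $\beta$, such that $|\mathscr E/\Psi-1|\le\epsilon$ for all $r\ge r_0$ and all $n$, $M$, $\sigma$ with $\Psi\le\sigma$.*

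PROOF. Theorem 4.4 gives $\limsup\mathscr E/\Psi\le1$. For the other direction, pass to a subsequence along which $\kappa/r$ converges in $[1,\infty]$. Apply Lemma 5.3 with $J=[-1,1]$ and $\rho=1$, which places no restriction on the procedure. If the last assertion failed, the counterexamples would form a sequence satisfying (4.1.1), by Remark 4.2, and contradicting (5.4.1). □

## 6. Efficiency of designs.

A nonsequential design is identified with the empirical distribution $\xi^{(n)}$ of $n$ fixed points. Define $\mathscr E(\xi^{(n)})$ as $\mathscr E$ was defined, but with this design prescribed and only the estimate free. We call $[\mathscr E/\mathscr E(\xi^{(n)})]^2$ the efficiency of the design. For a probability measure $\xi$ on $[-1,1]$ set

$$\operatorname{eff}_\nu(\xi)=\inf_J\ \xi(J)/\xi_\nu(J),$$

where $J$ runs over the closed subintervals of positive length.

**6.1 THEOREM.** *Suppose Assumption 4.1 holds and $\kappa/r\to\nu\in[1,\infty]$.*

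(i) *If $\xi^{(n)}\to\xi$ weakly, the upper limit of the efficiency of $\xi^{(n)}$ is at most $\operatorname{eff}_\nu(\xi)$.*

(ii) *If the efficiency of $\xi^{(n)}$ tends to 1, then $\xi^{(n)}\to\xi_\nu$ weakly.*

(iii) *For every $\xi$ there are designs converging weakly to $\xi$ whose efficiency tends to $\operatorname{eff}_\nu(\xi)$.*

PROOF. If $\rho>\xi(J)$, then eventually $\xi^{(n)}(J)\le\rho$, since $J$ is closed. Lemma 5.3 and Theorem 5.4 give (i).

Under the hypothesis of (ii), every weak limit point $\xi$ satisfies $\xi(J)\ge\xi_\nu(J)$ for all $J$. Taking $J=[-1,x]$ and $J=[x,1]$, with $x$ not an atom of $\xi$, shows that $\xi=\xi_\nu$.

For (iii), set $\rho=\operatorname{eff}_\nu(\xi)$. By (i) we may assume $\rho>0$. The inequality $\xi\ge\rho\xi_\nu$ extends from closed intervals to open sets, and hence to Borel sets.

Use the nodes of Section 4.3 with $\lfloor\rho n\rfloor$ observations in place of $n$. Relation (4.4.2) is unchanged, and the bound in (4.4.3) is divided by $\sqrt\rho$. Let $\epsilon\to0$ slowly enough that these bounds and (4.4.1) remain valid. The error is then at most $(1+o(1))\Psi/\sqrt\rho$ with probability tending to 1, uniformly in $f$.

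With all $n$ observations the same nodes have efficiency tending to 1. So by (ii) their distribution tends to $\xi_\nu$. Place the other $n-\lfloor\rho n\rfloor$ observations so that their counting measure, divided by $n$, tends to $\xi-\rho\xi_\nu$. Together with (i), this proves (iii). □

**6.2 COROLLARY.** *For $1\le\nu<\infty$ the uniform law has $\operatorname{eff}_\nu(\xi_\infty)=0$. For $1<\nu<\infty$ the arcsine law has*

$$\operatorname{eff}_\nu(\xi_1)=\frac{\nu}{\theta_3(0)^2}=\frac{1+2\sum_{j\ge1}(1+\cosh j\tau)^{-1}}{1+2\sum_{j\ge1}(\cosh j\tau)^{-1}}<1.\tag{6.2.1}$$

*As $\nu\to\infty$, this tends to $\operatorname{eff}_\infty(\xi_1)=2/\pi$.*

PROOF. The first assertion holds because $\omega_\nu(x)\to\infty$ as $x\to\pm1$.

For the second, $\operatorname{eff}_\nu(\xi_1)$ is $\nu$ divided by the maximum of $\omega_\nu(x)\sqrt{1-x^2}$. The square of the latter function is $F=Z^2+A^2$, evaluated where $X(z)=x$. The function $F$ is analytic on the closed rectangle $0\le\operatorname{Re}z\le\pi/2$, $0\le\operatorname{Im}z\le\tau/2$. It is real on the lower side and on the vertical sides. On the upper side $\operatorname{Im}F\ge0$ by (2.4.1).

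Hence $\operatorname{Im}F\ge0$ in the rectangle, and so $F'\ge0$ on $(0,\pi/2)$. The maximum is therefore $F(\pi/2)=b^2$, and the efficiency is $\nu/b$. Relation (2.2.1) and Jacobi's formula $b=1+4\sum_{j\ge1}q^j/(1+q^{2j})$ give (6.2.1). Viewing the sums as Riemann sums, we obtain $\tau\nu\to2$ and $\tau b\to\pi$ as $\tau\to0$. □

TABLE 1

*The nome $q$, the function $s$ and the best efficiency of designs with the arcsine limit*

| $\nu$ | $q$ | $s(\nu)$ | $\operatorname{eff}_\nu(\xi_1)$ |
|---|---|---|---|
| 1 | 0 | 0.736 | 1 |
| 1.25 | 0.066 | 1.175 | 0.976 |
| 1.5 | 0.135 | 1.570 | 0.930 |
| 2 | 0.264 | 2.356 | 0.847 |
| 3 | 0.449 | 3.927 | 0.764 |
| 5 | 0.641 | 7.069 | 0.707 |
| $\infty$ | 1 | $\infty$ | 0.637 |

**6.3 REMARK.** By (4.2.2), the row of Table 1 that applies is found by comparing $r^{-1}(M\sqrt n/\sigma)^{1/r}$ with the third column.

Equal replication at a growing number of expanded Chebyshev points has the arcsine limit. So for $\nu>1$ no estimate based on that design is asymptotically minimax, and the last column bounds its efficiency. For the equidistant design and finite $\nu$, the ratio of the error to $\mathscr E$ tends to infinity. Fabian (1988) warned against that design for polynomial estimates of high order. Under Assumption 4.1 with $\kappa/r$ bounded, the warning applies to every estimate.
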